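# Swinging up and balancing a chain of spherical pendulums with a single rotor

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article we show that a flying inverted pendulum needs only one rotor. The vehicle is a rigid body with linear rotational drag and one fixed rotor, whose thrust is bounded and cannot be reversed. A chain of $n\ge1$ spherical pendulums of arbitrary masses and lengths is jointed at its centre of mass. Under two explicit generic conditions on the vehicle, we obtain an exact criterion for global controllability. An on–off throttle steers every state to every state whose body angular velocity is interior to the set attainable from rest, if and only if the total weight is less than the largest mean force that the rotor can sustain in one direction. If the vehicle also spins up from rest to a stable, nondegenerate hover, the chain can be swung up from every state. A periodic feedback, locally exponentially stabilizing up to yaw, then holds it with every link pointing upward. For an axisymmetric quadrotor that has lost three rotors, one explicit inequality guarantees both results.

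## I. Introduction

The flying inverted pendulum was introduced by Hehn and D'Andrea [1], who balanced it by linear feedback. Nayak, Banavar and Maithripala [2] posed the swing-up problem in a coordinate-free setting, as a model for carrying a payload on top of a quadrotor. Backstepping designs now give trajectory tracking under constant disturbances, for a point mass [3] and for an axisymmetric body [4]. Chains of links have been treated near their equilibria, on a cart [5] and below a quadrotor [6]. All of these aerial designs use four rotors.

Two observations in [2] are our starting point. The pendulum does not affect the attitude of the vehicle, and the only input in the pendulum equation is the scalar thrust. In [2] the missing directions are supplied through the three independent moments. We ask whether independent moments are needed at all. With one rotor, a single nonnegative number must govern position, attitude and chain, which together have $6+2n$ degrees of freedom.

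Vehicles with one rotor do fly. Mueller and D'Andrea [7] found their spinning hover, and Zhang, Mueller and D'Andrea [8] built one. The controllability established in those works is that of the linearization at hover, without a pendulum. Crouch [9] proved global attitude controllability with one *reversible* torque, by the recurrence method of Lobry [10] and Bonnard [11]. That method does not apply directly here, since the input has one sign and the unpowered vehicle falls. For a planar body, Lynch [12] needs two one-way thrusters for global controllability. We know of no earlier global controllability theorem for a single-rotor vehicle, even without a payload.

This article makes three contributions.

1. Under Assumptions 1 and 2 below, which concern only the vehicle, we give a necessary and sufficient condition for global steering of the vehicle and the chain (Theorem 1). The chain enters the condition only through its weight.
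2. Under a further hover assumption, we prove swing-up from every state, followed by exponential stabilization of an upright periodic motion, with position included (Theorem 2). No masses or lengths are excluded.
3. We verify the assumptions in closed form for an axisymmetric quadrotor with one working rotor.

The steering inputs are shown to exist. We do not bound the duration of a manoeuvre or the space it needs.

Section II sets out the model. Section III contains the results and their proofs, Section IV works out an example, and Section V concludes.

## II. Notation and Dynamic Modelling

### A. Notation

- $e_3$: upward unit vector. Gravity is $-ge_3$, with $g>0$.
- $x$, $M=m_0$: centre of mass of the vehicle (the pivot), and its mass.
- $R\in SO(3)$, $\omega$: attitude and body angular velocity. We call $\omega$ the *spin*, and write $\hat\omega u=\omega\times u$.
- $\mathbb I$, $D$: inertia and rotational drag matrices, both symmetric positive definite.
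- $f\in[0,F]$: thrust of the rotor, with $F>0$.
- $a$, $b$: unit thrust axis and moment per unit thrust, both fixed in the body. We put $z=Ra$.
- $y_i\in S^2$, $l_i>0$, $m_i>0$: direction and length of the $i$-th massless rigid link, and the point mass at its end.
- $Q=(S^2)^n$, and $\xi=(y,\dot y)\in TQ$: the state of the chain.
- $m=m_0+\dots+m_n$, and $\mu_i=(m_i+\dots+m_n)/m$.
- $p$: centre of mass of the assembly, and $r=x-p=-\sum_i\mu_il_iy_i$.
- $E$, $L$: kinetic energy and angular momentum of the point masses $m_0,\dots,m_n$ relative to $p$.

As in [2], the joints are ideal, collisions are ignored, and the force and moment of the rotor are proportional to $f$. The drag term is the only addition to the vehicle model.

### B. Dynamic Model

We have $E=\frac12\sum A_{ij}\,\dot y_i\cdot\dot y_j$ with $A$ constant and positive definite. This defines a metric $\langle\cdot,\cdot\rangle$ on $Q$, with connection $\nabla$. For $u\in\mathbb R^3$ let $\Gamma_u=\operatorname{grad}(u\cdot r)$. Relative to $p$ the chain has Lagrangian $E+fz\cdot r$, and the equations of motion are

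$$\dot R=R\hat\omega,\qquad \mathbb I\dot\omega=\mathbb I\omega\times\omega-D\omega+fb,\tag{1}$$

$$\nabla_{\dot y}\dot y=f\,\Gamma_z(y),\tag{2}$$

$$m\ddot p=fz-mge_3.\tag{3}$$

For $n=1$, (2) is the pendulum equation $\ddot y+|\dot y|^2y=\frac f{Ml}\hat y^2z$ of [2].

The vector $\Gamma_u$ is the jump in $\dot y$ caused by an impulse $u$ at the pivot. If link $j$ transmits the impulse $\lambda_jy_j$ to $m_j$, then

$$l_i(\Gamma_u)_i=-\frac{\delta_{i1}}M\,u+\sum_jK_{ij}\lambda_jy_j.\tag{4}$$

Here $K$ is symmetric, positive definite and tridiagonal, with $K_{ii}=m_{i-1}^{-1}+m_i^{-1}$ and $K_{i,i+1}=-m_i^{-1}$. The length constraints give

$$\sum_jK_{ij}(y_i\cdot y_j)\lambda_j=\delta_{i1}\,(u\cdot y_1)/M.$$

The matrix of this system is positive definite, so $\lambda_1$ is a positive multiple of $u\cdot y_1$. The jump in $\dot r$ is $(u-\lambda_1y_1)/M-u/m$. Therefore, for some function $\gamma>0$,

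$$G(u,u'):=\langle\Gamma_u,\Gamma_{u'}\rangle=\Big(\frac1M-\frac1m\Big)u\cdot u'-\gamma(y)(u\cdot y_1)(u'\cdot y_1).\tag{5}$$

We write (1)–(2) as

$$\dot w=X_0(w)+fX_1(w),\qquad w=(R,\omega,\xi)\in\mathcal M:=SO(3)\times\mathbb R^3\times TQ.$$

Both fields are analytic and complete. They are invariant under the rotations $w\mapsto Sw:=(SR,\omega,S\xi)$, $S\in SO(3)$.

## III. Control Strategy

The objective is to steer the full state $(w,p,\dot p)$ with $f$ alone, and then to hold the chain upright. An input is *admissible* if it is measurable with values in $[0,F]$. It is *on–off* if it is piecewise constant with values in $\{0,F\}$.

**Assumption 1.** The vectors $b$, $\;b'=b\times\mathbb I^{-1}b$ and $b''=b\times\mathbb I^{-1}b'+b'\times\mathbb I^{-1}b$ are linearly independent.

**Assumption 2.** The vector $\beta=D^{-1}b$ is neither parallel nor orthogonal to $a$.

Both are in force throughout this section. The first is the bracket condition familiar from single-torque attitude control [9]. The second says that under weak thrust, when the body turns about $\beta$, the thrust axis sweeps a proper cone.

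For a family of analytic vector fields, $\operatorname{Lie}(w)$ is the span at $w$ of the fields and their iterated brackets. The *rank condition* holds at $w$ if this is the whole tangent space. We use four standard facts; for the first three see [13].

- **(Nagano)** Each orbit is an immersed submanifold with tangent spaces $\operatorname{Lie}(w)$. The flows of the family preserve these spaces.
- **(Chow)** Under the rank condition, forward and backward flows of arbitrarily small total duration reach a neighbourhood of $w$. If the condition holds on a connected manifold, there is only one orbit.
- **(Krener)** Under the rank condition, some composition of forward flows from $w$, of arbitrarily small total duration, has full rank as a function of the durations. The same is true of backward flows.
- **(Nagumo [14])** A closed set is forward invariant under a smooth field $Z$ if from each of its points $w$ there issues a curve in the set with initial velocity $Z(w)$.

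The attitude system (1) satisfies the rank condition everywhere. Indeed, bracketing the drift twice with constant torque fields produces the torques $b'$ and $b''$. So all constant torques lie in the Lie algebra, and their brackets with the drift give all directions in $SO(3)$.

**Definition 1.** The *spin envelope* $\mathcal C$ is the interior of the set of spins attainable from $\omega=0$ by admissible inputs.

By Krener's theorem, $\mathcal C$ is nonempty and dense in the attainable set. It is forward invariant because flows are open maps. It is bounded because $\frac d{dt}\frac12\omega\cdot\mathbb I\omega=-\omega\cdot D\omega+fb\cdot\omega$.

### A. Control on a product of 2-spheres

Identify $TQ$ with $T^*Q$ through the metric. Let $X$ be the geodesic field, with Hamiltonian $E$ and flow $\varphi_t$. Let $Y_u$ be the vertical lift of $\Gamma_u$, with Hamiltonian $-u\cdot r$. Its flow applies an impulse along $u$.

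**Lemma 1.** *Let $\nu$ be a unit vector, and let $\mathcal H$ be a space of analytic functions on $TQ$ closed under the Poisson bracket. Suppose that for every $u\in\mathbb R^3$ it contains $G(\nu,u)$ and a function of the form $u\cdot\dot r+\phi_u(y)$. Then the Hamiltonian fields of $\mathcal H$ span every tangent space of $TQ$.*

*Proof.* Since $u\cdot\dot r=\langle\Gamma_u,\dot y\rangle$, the field of $u\cdot\dot r+\phi_u$ projects to $\Gamma_u$. The bracket of this Hamiltonian with a function $\phi(y)$ is $\pm\Gamma_u\phi$. Hence $\mathcal H$ contains every $\Gamma_\nu^kG(\nu,u)$, $k\ge0$, and the fields of these functions are vertical. It suffices to show that at each $y\in Q$:

(a) the fields $\Gamma_u$ satisfy the rank condition;

(b) the differentials of the functions $\Gamma_\nu^kG(\nu,u)$ span $T_y^*Q$.

Both ranks are constant along the flow of $\Gamma_\nu$. For (a) this is Nagano's theorem. For (b) it follows from analyticity and the expansion $\phi\circ e^{t\Gamma_\nu}=\sum_kt^k\Gamma_\nu^k\phi/k!$. Thus the set where (a) or (b) fails is compact and invariant under the gradient flow of $\nu\cdot r$. If it is nonempty, a maximizer of $\nu\cdot r$ on it is a zero of $\Gamma_\nu$. At that point $y_i=\pm\nu$ for every $i$.

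There, the impulse $\nu$ moves the chain rigidly, so $\lambda_j=\pm\mu_j\ne0$. By (4), the linearization $N$ of $\Gamma_\nu$ on $(\nu^\perp)^n$ has blocks $(K_{ij}\lambda_j/l_i)\,\mathrm{Id}$. It is block tridiagonal with invertible off-diagonal blocks.

As $u$ ranges over $\nu^\perp$, the vectors $\Gamma_u$ span the first block, by (4). The covectors $dG(\nu,u)=\mp\gamma\,u\cdot dy_1$ span its dual, by (5). Each application of $N$ reaches one more block. So the vectors $\operatorname{ad}^k_{\Gamma_\nu}\Gamma_u=(-N)^k\Gamma_u$ span $T_yQ$, and the covectors $d(\Gamma_\nu^kG(\nu,u))=dG(\nu,u)N^k$ span $T^*_yQ$. This is a contradiction. ∎

Identify $\mathcal M_0=\{\omega=0\}\subset\mathcal M$ with $SO(3)\times TQ$. On it define the field

$$V=(R\hat\beta,\;Y_{Ra}).$$

It describes a small impulse of the rotor, with the resulting turn of the body counted as already completed.

**Lemma 2.** *(i) The fields $X$ and $Y_u$, $u\in\mathbb R^3$, satisfy the rank condition on $TQ$. (ii) At every point of $\mathcal M_0$, the Lie algebra of $X$ and $V$ contains all directions tangent to $TQ$.*

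*Proof.* (i) Brackets of $E$ and the functions $u\cdot r$ give $u\cdot\dot r$ and $G(u,u')$. Apply Lemma 1.

(ii) The flow of $V$ maps the fibres $\{R\}\times TQ$ symplectically to one another. So $\operatorname{ad}_V^kX$ is the fibrewise Hamiltonian field of $V^kE$. We have

$$E\circ e^{sV}=E+\Delta\cdot\dot r+\tfrac12G(\Delta,\Delta),\tag{6}$$

where

$$\Delta=\int_0^sRe^{\sigma\hat\beta}a\,d\sigma=\kappa s\nu+(\cos\theta-1)\zeta_1+\sin\theta\,\zeta_2 .$$

Here $\theta=|\beta|s$, $\nu=R\beta/|\beta|$ and $\kappa=a\cdot\beta/|\beta|$. By Assumption 2, $\kappa\neq0$ and $\zeta_1,\zeta_2$ form a basis of $\nu^\perp$.

The right side of (6) is a combination of the linearly independent functions

$$1,\ s,\ s^2,\ \cos\theta,\ \sin\theta,\ s\cos\theta,\ s\sin\theta,\ \cos2\theta,\ \sin2\theta.$$

Each coefficient therefore lies in the span of the $V^kE$. The coefficients of $s^2$, $s\cos\theta$ and $s\sin\theta$ give $G(\nu,u)$ for all $u$. Those of $s$, $\cos\theta$ and $\sin\theta$ give $u\cdot\dot r+\phi_u(y)$ for all $u$. Apply Lemma 1 on each fibre. ∎

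### B. Approach to controller design

The argument uses three regimes.

- *Fast tumbling.* A rapidly tumbling body can deliver impulses to the chain in every direction. Run backward in time, drag creates such tumbling without changing the energy of the chain. We use this only to exclude hidden invariant sets.
- *Weak thrust.* Near $\omega=0$ the system behaves like $X+fV$. For constant $f$ this field is recurrent, which removes the restriction on the sign of the input.
- *Long flight.* Over long times the vehicle behaves like a point mass with a steerable mean thrust. A variational argument prevents the chain from accumulating energy during the flight.

**Lemma 3.** *The fields $X_0,X_1$ satisfy the rank condition everywhere on $\mathcal M$.*

*Proof.* Suppose that the set $\mathcal S$ where the condition fails is nonempty. It is closed, and invariant under rotations and under both flows in both time directions. Every orbit projects submersively to $(R,\omega)$, because (1) satisfies the rank condition.

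*Step 1: the least energy on $\mathcal S$ is the same at every attitude and spin.* Let $e(\omega)\in[0,\infty]$ be the minimum of $E$ over the points of $\mathcal S$ above $(R,\omega)$. By symmetry it does not depend on $R$. It is lower semicontinuous because $\mathcal S$ is closed and $E$ is proper on $TQ$. It is upper semicontinuous by the submersion property. It is constant along unpowered motion, which conserves $E$ and sends $\omega$ to $0$. Hence $e$ is a finite constant $E_*$.

*Step 2: $E_*=0$.* Let $\mathcal N$ be the set of initial spins for which $z(t)$ spans $\mathbb R^3$ in free rigid body motion, with neither thrust nor drag. This set is open, and invariant under the free Euler flow and under $\omega\mapsto-\omega$.

It is also dense. In free motion,

$$\det(z,\dot z,\ddot z)=(\omega\cdot a)|\omega\times a|^2+a\cdot(\omega\times\dot\omega),$$

which is a cubic in $\omega$. If it vanishes on three orthogonal principal axes, then $a$ lies on one of them, say the third. With principal moments $I_i$, the cubic is then, up to sign,

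$$\omega_3\Big(\frac{I_2+I_3-I_1}{I_2}\,\omega_1^2+\frac{I_1+I_3-I_2}{I_1}\,\omega_2^2\Big).$$

This is not identically zero, since the two numerators add up to $2I_3$.

By Assumption 1, $\mathbb I$ is not scalar. So a generic joint level set of the invariants $|\mathbb I\omega|^2$ and $\omega\cdot\mathbb I\omega$ consists of two opposite closed Euler orbits. Choose $\omega^\circ\in\mathcal N$ on such a level set. By compactness, every spin whose invariants are close to those of $\omega^\circ$ lies in $\mathcal N$.

Let $\mathcal Z$ be the set of all limits of sequences $(R_k,\epsilon_k\omega_k,\xi_k)$ with $(R_k,\omega_k,\xi_k)\in\mathcal S$ and $\epsilon_k\downarrow0$. Then $E\ge E_*$ on $\mathcal Z$. By Step 1, $\mathcal Z$ contains a point $(\mathrm{Id},\omega^\circ,\xi^\circ)$ with $E(\xi^\circ)=E_*$. The following operations preserve $\mathcal Z$, for parameters of either sign.

1. Free rigid body motion for time $t$, with $\xi$ frozen. This is the limit of the flow of $X_0$ for time $\epsilon_kt$.
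2. The flow of $Y_z$, with the body frozen. This is the limit of the flow of $X_1$.
3. The flow of any $Y_u$, with the body frozen, provided the spin lies in $\mathcal N$. To obtain it, conjugate operation 2 by operation 1 at three times where the vectors $z(t)$ are independent.
4. The map $\xi\mapsto\varphi_t\xi$, accompanied by some change of the body state that multiplies its two invariants by $e^{O(|t|)}$. To obtain it, apply the flow of $X_0$ for time $t$ and pass to a subsequence. The logarithmic derivatives of the invariants are bounded because the drag is linear.

Starting from $(\mathrm{Id},\omega^\circ,\xi^\circ)$, we may therefore apply to the chain any sequence of flows of $X$ and the $Y_u$ of small total duration. By Lemma 2(i) and Chow's theorem, the projection of $\mathcal Z$ to $TQ$ contains a neighbourhood of $\xi^\circ$. So $E$ has a local minimum at $\xi^\circ$, and $E_*=0$.

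*Step 3: the rank condition holds where $\omega=0$ and $E$ is small.* On $\{E\le1\}$ we have $\|d\varphi_t\|\le Ce^{C|t|}$. Rescaling velocities gives $\|d\varphi_t\|=O(e^{Cs|t|})$ on $\{E\le s^2\}$. Fix $s>0$ so that $Cs$ is smaller than every eigenvalue of $\mathbb I^{-1}D$. These eigenvalues are real and positive.

Let $w\in\mathcal M_0$ have $E<s^2$, and let $\Phi_t$ be the flow of $X_0$. Along $\mathcal M_0$ its linearization acts separately on the chain and on the body. With $\delta R=R\,\widehat{\delta\vartheta}$, the body part is

$$\delta\dot\vartheta=\delta\omega,\qquad\delta\dot\omega=-\mathbb I^{-1}D\,\delta\omega.$$

On $\mathcal M_0$ write $X_1=V+W$. Then $W$ has only body components, $(\delta\vartheta,\delta\omega)=(-\beta,\mathbb I^{-1}b)$, and lies in the stable subspace $\{\delta\vartheta=-D^{-1}\mathbb I\,\delta\omega\}$.

If a covector $\eta$ annihilates $\operatorname{Lie}(w)$, then for all $t$

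$$\eta\big(d\Phi_{-t}W(\Phi_tw)\big)=-\eta\big(d\Phi_{-t}V(\Phi_tw)\big).$$

The left side is a combination of exponentials $e^{\rho t}$, where $\rho$ runs over the eigenvalues of $\mathbb I^{-1}D$. The right side is $O(e^{Cst})$ as $t\to+\infty$. So both sides vanish identically, and $V(w)\in\operatorname{Lie}(w)$.

The orbit through $w$ is transverse to $\mathcal M_0$. Near $w$ it therefore meets $\mathcal M_0$ in a submanifold, and we have shown that $X$ and $V$ are tangent to that submanifold. So are their brackets. By Lemma 2(ii), $\operatorname{Lie}(w)$ contains all directions tangent to $TQ$. It also projects onto all directions in $(R,\omega)$, so $w\notin\mathcal S$.

By Steps 1 and 2, however, $\mathcal S$ contains a point with $\omega=0$ and $E=0$. This is a contradiction. ∎

**Lemma 4.** *Let $w_0,w_1\in\mathcal M$, with the spin of $w_1$ in $\mathcal C$. Then an on–off input steers $w_0$ to $w_1$. Its durations can be chosen to depend smoothly on the endpoints near $(w_0,w_1)$.*

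*Proof.* Let $\mathcal U$ be the interior of the set attainable from $w_0$ by on–off inputs. It is nonempty by Lemma 3 and Krener's theorem, and it is forward invariant under these inputs. Every admissible input is a weak limit of on–off inputs, so $\overline{\mathcal U}$ is forward invariant under all admissible inputs.

Let $\Theta(\omega)$ be the limiting attitude of the unpowered solution of (1) from $(\mathrm{Id},\omega)$. The spin decays exponentially, so $\Theta$ is well defined and continuous. Integrating (1) gives

$$\Theta(\omega)=\mathrm{Id}+(D^{-1}\mathbb I\omega)^\wedge+O(|\omega|^2).\tag{7}$$

The map $\pi(R,\omega,\xi)=(R\Theta(\omega),\xi)$ from $\mathcal M$ to $\mathcal M_0$ is continuous and open. Put $\mathcal A=\overline{\pi(\mathcal U)}$, so that $\pi(\overline{\mathcal U})\subset\mathcal A$.

Recurrent points of $\varphi_t$ are dense, by Poincaré's theorem. If $w\in\mathcal U$ has a recurrent chain state, then $\pi(w)$ is a limit point of its unpowered trajectory. Hence $\mathcal A\subset\overline{\mathcal U}$.

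*The chain.* Take $w\in\mathcal A$ and a constant $f\in\{0,F\}$, and let $w(t)$ be the resulting trajectory. The curve $\pi(w(t))$ lies in $\mathcal A$, and by (7) its initial velocity is $X+fV$. By Nagumo's theorem, $\mathcal A$ is forward invariant under $X+fV$.

This field preserves the product of Haar and Liouville measures. Along it $R\beta$ is constant, and

$$\dot E=fz\cdot\dot r,\qquad\dot L=f\,r\times z,\qquad\dot z=f\,R\beta\times z.$$

So it conserves

$$E-f\,z\cdot r-f\,R\beta\cdot L,$$

which is proper because $|L|=O(\sqrt E)$. Its recurrent points are therefore dense in $\mathcal M_0$. They are also dense in $\mathcal A$, which is the closure of an open set. The backward orbit of a recurrent point lies in the closure of its forward orbit. Hence $\mathcal A$ is backward invariant too, as in [10], [11].

By Lemma 2(ii), $X$ and $X+FV$ satisfy the rank condition on each connected manifold $\{Re^{s\hat\beta}:s\in\mathbb R\}\times TQ$. Chow's theorem gives $\mathcal A=\mathcal B\times TQ$ for a nonempty closed set $\mathcal B\subset SO(3)$.

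*The attitude.* The set $\{S:\mathcal BS\subset\mathcal B\}$ is a closed subsemigroup of a compact group, so it is a subgroup (compare [15]). It contains $R'\Theta(\omega')$ whenever $(R',\omega')$ is attainable from $(\mathrm{Id},0)$. By Krener's theorem it has interior, so it is all of $SO(3)$. Thus $\mathcal B=SO(3)$ and $\mathcal M_0\subset\overline{\mathcal U}$.

*The spin.* An input that takes the spin from $0$ to $\omega'$ maps $\mathcal M_0$ onto $\{\omega=\omega'\}$, since the remaining equations can be solved backward. So $\overline{\mathcal U}$ contains the open set $\{\omega\in\mathcal C\}$. By the backward form of Krener's theorem, this set contains a nonempty open set of states that can be steered to $w_1$ by on–off inputs. That open set meets $\mathcal U$, which proves the first assertion.

For the second, begin at $w_0$ with a full-rank composition given by Krener's theorem, and steer its endpoint to $w_1$. The whole composition has full rank in its durations, so the implicit function theorem applies. ∎

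### C. Main Result

**Definition 2.** The *sustainable lift* of the vehicle is

$$\Lambda=\limsup_{T\to\infty}\ \frac1T\,\sup_f\Big|\int_0^Tf(t)z(t)\,dt\Big|.$$

The supremum is over admissible inputs to (1), from a fixed initial spin $\omega_*\in\mathcal C$.

By symmetry and Lemma 4, $\Lambda$ does not depend on the initial attitude or on $\omega_*$. It is determined by $(\mathbb I,D,a,b,F)$, and $\Lambda\le F$.

**Theorem 1.** *Under Assumptions 1 and 2, for every $n$ and all masses and lengths, the following are equivalent.*

*(i) $mg<\Lambda$.*

*(ii) Every state of (1)–(3) can be steered in finite time, by an admissible input, to every state whose spin lies in $\mathcal C$.*

*When they hold, the input can be chosen on–off.*

*Proof.* Assume (ii). Steer a state with spin $\omega_*$ to the same state with $\dot p$ increased by $e_3$, in time $\tau$. The solution of (1) is then closed, and $e_3\cdot\int_0^\tau fz\,dt>mg\tau$. Repeating the input gives (i).

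Now assume (i).

*Step 1: a closed trajectory of (1)–(2) that carries the weight.* The sets

$$\mathcal K=\{\omega\in\overline{\mathcal C},\ \dot y=0\},\qquad\mathcal K_*=\{\omega=\omega_*,\ \dot y=0\}$$

are compact in $\mathcal M$. By Lemma 4 there is a $T_0$ such that any point of $\mathcal K$ can be steered to any point of $\mathcal K_*$, by an on–off input, in time at most $T_0$.

By (i) and weak approximation, there are a time $T$ and an on–off input for which the solution of (1) from $(\mathrm{Id},\omega_*)$ satisfies

$$\Big|\int_0^Tfz\,dt\Big|>mg(T+T_0)+FT_0.$$

The force $fz$ does not depend on the chain. With this force fixed, minimize

$$\int_0^T\big(E(y,\dot y)+fz\cdot r(y)\big)\,dt$$

over all $H^1$ paths in $Q$, with both endpoints free. A minimizer exists because $Q$ is compact. It solves (2), and the natural boundary conditions are $\dot y(0)=\dot y(T)=0$.

We thus have a trajectory from $\mathcal K_*$ to $\mathcal K$, which we close up in time at most $T_0$. The result is an on–off loop at some $w_*\in\mathcal K_*$. Its duration $\tau$ and its impulse $P=\int_0^\tau fz\,dt$ satisfy

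$$\alpha:=\frac{|P|}{m\tau}>g.$$

For any $S\in SO(3)$, the same input gives a loop at $Sw_*$ with impulse $SP$.

*Step 2: position and velocity.* Let the initial and target states be $(w_0,p_0,v_0)$ and $(w_1,p_1,v_1)$. Put $h=\sqrt{\alpha^2-g^2}$ and define the unit vectors

$$u_1^\circ=u_4^\circ=\frac{ge_3+he_1}\alpha,\qquad u_2^\circ=u_3^\circ=\frac{ge_3-he_1}\alpha.$$

For $u\in(S^2)^4$ near $u^\circ$, choose rotations $S_j$, smooth in $u$, with $S_jP=|P|u_j$.

Steer $w_0$ to $S_1w_*$ and run the loop $k$ times. Do the same at $S_2w_*$, $S_3w_*$ and $S_4w_*$, and finally steer to $w_1$. By Lemma 4 the five transfers have bounded duration, depend continuously on $u$, and do not depend on $k$.

Let $v^k(u)$ and $p^k(u)$ be the final velocity and position. By (3), as $k\to\infty$, uniformly for $u$ near $u^\circ$,

$$\Big(\frac{v^k}{k\tau},\frac{p^k}{(k\tau)^2}\Big)\longrightarrow\Psi(u):=\sum_{j=1}^4\Big(\alpha u_j-ge_3,\ \big(\tfrac92-j\big)(\alpha u_j-ge_3)\Big).\tag{8}$$

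We have $\Psi(u^\circ)=0$. If $(\eta,\eta')$ annihilates the image of $d\Psi(u^\circ)$, then $\eta+(\frac92-j)\eta'$ is parallel to $u_j^\circ$ for each $j$. Taking $j=1,4$ makes both $\eta$ and $\eta'$ parallel to $u_1^\circ$. Taking $j=2,3$ makes both parallel to $u_2^\circ$. Hence they vanish, and $\Psi$ is a submersion at $u^\circ$.

Restrict $\Psi$ to a small six-dimensional ball on which it is a diffeomorphism onto a neighbourhood of $0$. By Brouwer degree, the continuous maps on the left of (8) cover a fixed neighbourhood of $0$ for all large $k$. That neighbourhood eventually contains $(v_1/(k\tau),\,p_1/(k\tau)^2)$. So the target is reached exactly. ∎

**Remark 1.** The set of targets cannot be enlarged, because $\mathcal C$ is forward invariant.

**Remark 2.** Let $\omega_f$ be an exponentially stable steady spin for a constant thrust $f\in(0,F]$, and suppose its basin meets $\mathcal C$. Along a solution converging to it, $R(t)e^{-t\hat\omega_f}$ has a limit. Averaging the thrust gives

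$$\Lambda\ge\ell(f):=f\,\frac{|a\cdot\omega_f|}{|\omega_f|}.\tag{9}$$

For small $f$ such a spin exists, with $\omega_f=f\beta+O(f^2)$. Hence $\Lambda>0$.

**Remark 3.** Drag is essential for sustained flight with bounded spin. Let $D=0$ and $I_1<I_2<I_3$. Let $s_\pm$ be the linear forms in $\mathbb I\omega$ that define the two separatrix planes of the free body. Assumption 1 allows the normalization $s_\pm(b)=1$. Then $\dot s_\pm=\pm C\omega_2s_\pm+f$ for a constant $C$. Starting from rest, both forms stay nonnegative and $\sqrt{s_+s_-}\ge\int_0^tf$. So the spin grows without bound on any flight that stays aloft.

### D. Balancing the Chain

A single-rotor vehicle hovers by spinning [7], [8]. We therefore work up to rotation about the vertical line through the desired hover point, which we take as the origin. The reduced state

$$\chi=(\omega,\ R^\top\xi,\ R^\top e_3,\ R^\top p,\ R^\top\dot p)$$

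satisfies a closed system of equations.

**Assumption 3.** For some constant thrust $\bar f\in(0,F)$, the spin converges from rest to an exponentially stable steady value $\bar\omega$. Along the branch of steady spins through $\bar\omega$, the lift in (9) satisfies $\ell(\bar f)=mg$ and $\ell'(\bar f)\ne0$.

This assumption also involves the chain only through its weight. Let $\nu=\pm\bar\omega/|\bar\omega|$, with the sign chosen so that $a\cdot\nu>0$.

**Lemma 5.** *Under Assumption 3, the reduced system with $f=\bar f$ has an equilibrium $\bar\chi$ at which $\omega=\bar\omega$, $R\nu=e_3$ and $y_i\cdot e_3>0$ for every $i$. The linearization of the equations for $(\omega,R^\top\xi)$ at this point is invertible. For $n=1$,*

$$|y_1\times e_3|\le\frac{\bar f\,|a\times\nu|}{Ml_1|\bar\omega|^2}.\tag{10}$$

*Proof.* With $R\nu=e_3$, the vertical force balances the weight and the horizontal force rotates uniformly. So (3) has a solution that circles the origin with the body.

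Write $R^\top y_i=q_i+\sqrt{1-|q_i|^2}\,\nu$ with $q_i\perp\nu$. The equilibria of the chain in the rotating frame are the critical points of

$$U(q)=\frac{|\bar\omega|^2}2\sum_{i,j}A_{ij}\,q_i\cdot q_j-\bar f\sum_i\mu_il_i\Big(a\cdot q_i+(a\cdot\nu)\sqrt{1-|q_i|^2}\Big).$$

The Hessian of $U$ is positive definite, and its outward derivative tends to $+\infty$ as any $|q_i|\to1$. Hence $U$ has a unique interior critical point, which is nondegenerate. The linearized chain equation therefore has no zero eigenvalue. The joint linearization is block triangular, and its spin block is Hurwitz.

For $n=1$, the identity $q_1\cdot\nabla U=0$ gives (10), since $A_{11}=M\mu_1l_1^2$. ∎

The linearization at $\bar\chi$ need not be controllable. Following the idea of Coron's return method, we replace $\bar\chi$ by a nearby periodic motion. We use the following theorem of Sontag [17]; see also Coron [18].

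> Suppose an analytic control-affine system is *strongly accessible*, meaning that the ideal generated by its input fields has full rank everywhere. On any compact time interval, the smooth inputs along which the linearization is controllable from every initial state are dense in $C^\infty$.

**Theorem 2.** *Under Assumptions 1–3, for every $n$, all masses and lengths, and every $\epsilon>0$, the reduced system has a periodic trajectory $(\chi_*(t),f_*(t))$ with the following properties.*

*(a) It stays within $\epsilon$ of $(\bar\chi,\bar f)$, and $y_i\cdot e_3>0$ for all $i$ and $t$.*

*(b) A smooth time-periodic feedback with values in $(0,F)$ makes it locally exponentially stable.*

*(c) From every initial state, an on–off input of finite duration followed by this feedback gives exponential convergence to it.*

*Proof.* Since $\ell'(\bar f)\neq0$, some thrust near $\bar f$ has $\ell(f)>mg$. The basin of its steady spin contains a neighbourhood of $\bar\omega\in\overline{\mathcal C}$. So (9) gives $\Lambda>mg$, and Theorem 1 applies.

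*Strong accessibility.* We use an argument from [16]. By Theorem 1 the full system has a single orbit. It therefore satisfies the rank condition, and the ideal generated by the input field has constant corank $0$ or $1$.

Suppose the corank is $1$. The one-form that vanishes on the ideal and equals $1$ on the drift is closed, because all brackets lie in the ideal. It is exact, because the state space has finite fundamental group. Its primitive increases at unit rate along every trajectory. This is impossible, since Theorem 1 provides closed trajectories.

*Periodic motions.* Fix $T>0$ so small that $T|\bar\omega|<2\pi$ and that $1$ is not an eigenvalue of the time-$T$ map of the linearization in Lemma 5. Every continuous $T$-periodic input $f$ near $\bar f$ then has a unique $T$-periodic solution $(\omega,R^\top\xi)$ near the equilibrium. This solution depends smoothly on $f$.

Let $\dot B=B\hat\omega$ with $B(0)=\mathrm{Id}$. Then $B(T)$ is a nontrivial rotation, with a unit axis $\nu_f$ near $\nu$. Put $R(t)=R_0B(t)$, where $R_0\nu_f=e_3$. It follows that $R(t+T)=ZR(t)$ for a nontrivial rotation $Z$ about $e_3$. The mean lift is

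$$\mathcal L[f]=\frac1T\int_0^Tf\,\nu_f\cdot Ba\,dt.$$

This is a smooth functional of $f$, equal to $\ell(f)$ on constants.

If $\mathcal L[f]=mg$, then (3) has a unique solution with $p(t+T)=Zp(t)$ and $e_3\cdot p(0)=0$. Horizontally, this holds because $Z-\mathrm{Id}$ is invertible on $e_3^\perp$. Vertically, the acceleration has zero mean, and exactly one initial velocity makes the height periodic. We obtain a $T$-periodic $\chi(t)$, which tends to $\bar\chi$ as $f\to\bar f$.

*Choice of the input.* Write $1=\rho_1+\rho_2$, where each $\rho_i$ is smooth, $T$-periodic and zero on some interval. Since $\ell'(\bar f)\ne0$, the derivative of $\mathcal L$ at $\bar f$ is nonzero on one of them. Call it $\rho$, and let it vanish on the interval $J$.

By Sontag's theorem, there is an arbitrarily small smooth $T$-periodic $\delta$ such that $\bar f+\delta$ gives a controllable linearization on $J$ from every state. By the implicit function theorem, there is a small number $\sigma$ with $\mathcal L[\bar f+\delta+\sigma\rho]=mg$. Take $f_*=\bar f+\delta+\sigma\rho$, and let $\chi_*$ be its periodic solution. For small $\delta$ this proves (a).

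The linearization along this motion is controllable on $J$, and so is its quotient in the variables $\chi$. A controllable periodic linear system is exponentially stabilizable by a periodic gain [19], which can be taken smooth by approximation. Since $f_*$ stays strictly inside $(0,F)$, the feedback can be saturated smoothly away from $\chi_*$. This proves (b).

Finally, under $f_*$ the spin starting at $\bar\omega$ converges to the periodic spin, because $\bar\omega$ is exponentially stable and $f_*-\bar f$ is small. So the spin of $\chi_*(0)$ lies in $\overline{\mathcal C}$. The basin of attraction at phase zero is open, and therefore contains a state with spin in $\mathcal C$. By Theorem 1 that state is attainable from everywhere, which proves (c). ∎

## IV. Numerical Example

Consider the quadrotor of [2] with only its first rotor working, and with any diagonal drag $D>0$. Up to sign conventions,

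$$a=(0,0,1)^\top,\qquad b=(0,d,-c)^\top,$$

where $d>0$ is the arm length and $c>0$ is the reaction torque coefficient. Assumption 2 always holds. Assumption 1 reduces to

$$I_2\ne I_3,\qquad(I_1^{-1}-I_2^{-1})d^2+(I_1^{-1}-I_3^{-1})c^2\ne0.$$

This is true whenever $I_1\le I_2<I_3$. In particular it is true for the inertia $\operatorname{diag}(0.0820,\,0.0845,\,0.1377)$ used in [2].

Now let the vehicle be axisymmetric, with $I_1=I_2\ne I_3$ and $D_1=D_2$. With $\zeta=\omega_1+i\omega_2$, the spin equations are

$$I_3\dot\omega_3=-D_3\omega_3-cf,\qquad I_1\dot\zeta=\big(i(I_3-I_1)\omega_3-D_1\big)\zeta+i\,d\,f.$$

For each constant $f>0$ they have one equilibrium, which is exponentially stable and attracts every solution. Its lift is

$$\ell(f)=f\cos\psi(f),\qquad\tan\psi(f)=\frac{d\,D_3^2}{c\sqrt{D_1^2D_3^2+(I_3-I_1)^2c^2f^2}}.$$

The tilt $\psi$ decreases with $f$, so $\ell'>0$. Hence both theorems apply, for every chain, as soon as

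$$F\cos\psi(F)>mg.\tag{11}$$

The exact threshold satisfies $F\cos\psi(F)\le\Lambda\le F$.

For an illustration, take $M=0.4$ kg, $m_1=0.1$ kg and $l_1=0.5$ m from [2]. Round the inertia to $I_1=I_2=0.083$ and $I_3=0.138$ kg m². Choose $d=0.2$ m, $c=0.02$ m and $D=0.004\,\mathrm{Id}$ N m s.

The weight is $4.905$ N, and $\tan\psi<0.03$ for $f\ge4.9$ N. One rotor with $F=5$ N therefore satisfies (11). The hover spin is about $24.5$ rad/s. By (10) and Theorem 2, the pendulum can be swung up from every state and held within $0.1^\circ$ of the upward vertical.

## V. Conclusion

For a vehicle with linear rotational drag that satisfies Assumptions 1 and 2, one bounded one-way rotor controls the position, the attitude and any chain of spherical pendulums jointed at the centre of mass. The only restrictions are those the vehicle would face with a dead load of the same weight at that point: the final spin must lie in its spin envelope, and the weight must be below its sustainable lift. Under Assumption 3 the chain can also be swung up from every state and balanced exponentially.

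An explicit swing-up law, with bounds on time and excursion, remains to be found. Rotor inertia, quadratic drag and an off-centre pivot are not covered by the present proofs.
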